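\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Monotonicity of the congestion time]%
{A note on the monotonicity of the finite-horizon congestion time in the Halfin-Whitt regime}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the time, within a window of fixed length, during which all the servers of a stationary
$M/M/n$ queue are busy. We prove that under square-root staffing, with the service rate and the
staffing parameter held fixed, this time decreases in the increasing convex order as the system grows.
The same statement is false for the usual stochastic order.
\end{abstract}
\maketitle

Let $N_t$ be the number of customers at time $t$ in a stationary $M/M/n$ queue with service rate $1$
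and offered load $a<n$. The probability that all the servers are busy is the Erlang C formula
$C(n,a)$. Following \cite{jagers}, it is defined for a real number of servers $s>a$ by
\begin{equation}\label{eq:C}
\frac{1}{C(s,a)} = a\int_0^\infty u\,(1+u)^{s-1}e^{-au}\,du \ .
\end{equation}
Large service systems are commonly dimensioned by the \emph{square-root staffing} rule
\begin{equation}\label{eq:srs}
s = a+\beta\sqrt a\ , \qquad \beta>0 \ .
\end{equation}
Under this rule, \cite{halfin} showed that $C(s,a)$ has a limit in $(0,1)$ as $a\to\infty$, and that
$(N_t-n)/\sqrt n$ converges to a stationary diffusion $\xi_t$ with drift $-\beta-\min(x,0)$ and
infinitesimal variance $2$. \cite{janssen} conjectured, and \cite{dauria} proved, that
$C(a+\beta\sqrt a,a)$ is strictly decreasing in $a>0$ for every $\beta>0$.

The Erlang C formula is only a mean value. A manager who watches the system for a shift of length $t$
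observes the \emph{congestion time}
$$
B_t=\int_0^t \mathbf 1\{N_u\ge n\}\,du \ ,
$$
a random variable with $\E[B_t]=t\,C(n,a)$. Service levels measured over a finite period fluctuate
widely, and this matters for contracts and for staffing, see \cite{baron} and \cite{roubos}. We
therefore ask whether the monotonicity of the mean comes from a monotonicity of the law of $B_t$. Does
a larger system, staffed with the same $\beta$, also carry less risk of a bad shift?

We are not aware of earlier work on this question. Occupation times such as $B_t$ have known
transforms and limit laws, see \cite{takacs} and \cite{starreveld}, and \cite{gamarnik} determined the
limiting relaxation rate of the queue in the Halfin-Whitt regime, but these results do not order
systems of different sizes. The classical economies of scale of \cite{smith} concern the merging of
systems. Merging equal systems keeps the utilization fixed, whereas under (\ref{eq:srs}) the
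utilization increases to $1$.

To move continuously along (\ref{eq:srs}) we need $B_t$ for real $s$. The queue alternates between
independent \emph{congestion periods}, when $N_t\ge n$, and \emph{free periods}, when $N_t<n$. With
$s=n$, a congestion period is the busy period of an $M/M/1$ queue with arrival rate $a$ and service
rate $s$. Its mean is $1/(s-a)$ and its Laplace transform $b=b(z)$ is the root in $(0,1)$ of
\begin{equation}\label{eq:b}
z\,b=(1-b)(s-ab) \ .
\end{equation}
A free period is the passage time of an $M/M/\infty$ queue from $n-1$ to $n$. Its Laplace transform is
also classical, see \citet[Chapter 6]{robert}:
\begin{equation}\label{eq:f}
f(w)=\frac{J(w,s-1)}{J(w,s)}\ ,\qquad J(w,s)=\int_0^\infty u^{w-1}(1+u)^s e^{-au}\,du \ .
\end{equation}
Both formulas define probability laws for all real $s>a>0$; for the second one this is
Lemma~\ref{lem:f} below. We let $B_t(s,a)$ be the time in $[0,t]$ covered by congestion periods in
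the stationary alternating renewal process with these two laws. It is the congestion time of the
queue when $s$ is an integer, and its mean is always $t\,C(s,a)$. Finally, we let
$B^*_t(\beta)=\int_0^t\mathbf 1\{\xi_u\ge0\}\,du$.

\begin{theorem}\label{thm}
Fix $\beta>0$ and $t>0$. For every $x\in[0,t)$ the ratio
\begin{equation}\label{eq:ratio}
\frac{\E\big[(B_t(a+\beta\sqrt a,a)-x)^+\big]}{C(a+\beta\sqrt a,a)}
\end{equation}
is non-increasing in $a>0$. Consequently, if $c$ is a continuous, non-decreasing, convex and
non-constant function on $[0,t]$, then $\E[c(B_t(a+\beta\sqrt a,a))]$ is strictly decreasing in $a$,
and for every $a>0$
$$
\E\big[c(B_t(a+\beta\sqrt a,a))\big]>\E\big[c(B_t^*(\beta))\big] \ .
$$
\end{theorem}

In the terminology of \cite{shaked}, $B_t$ decreases in the harmonic mean residual life order and in
the increasing convex order. Thus the expected overrun of any congestion allowance $x$ falls at least
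as fast as the Erlang C formula, and the diffusion approximation underestimates it at every load and
over every horizon. The result of \cite{dauria} is the case $c(x)=x$. We use it only to pass from the
first assertion to the others.

The idea of the proof is to differentiate a double Laplace transform of (\ref{eq:ratio}) along the
curve (\ref{eq:srs}), and to recognize the derivative as the transform of a non-positive measure. The
difficult part is the contribution of the free periods, which we control in four lemmas by means of a
Riccati equation in the load.

We write $F\succeq0$ if $F$ is the Laplace transform, finite for positive arguments, of a non-negative
measure on $[0,\infty)$, or on $[0,\infty)^2$ when $F$ depends on both $z$ and $w$. We write
$F\succeq G$ for $F-G\succeq0$. The property $F\succeq0$ is preserved by sums, products and finite
pointwise limits. Hence it is preserved by convergent power series with non-negative coefficients, and
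by integration over a parameter.

Fix $s>a>0$. For $v\ge0$ put $\lambda=\lambda(v)=ae^v$, and regard $f$ as a function of $v$ by
replacing $a$ with $\lambda$ in (\ref{eq:f}). A prime denotes the derivative in $v$, and a subscript
$0$ the value at $v=0$. Define
$$
T=\frac{1-f(w)}{w}\ ,\qquad g=\frac{f(w+1)}{\lambda}\ ,\qquad h=f(w)-f(w+1)=f-\lambda g \ .
$$

\begin{lemma}\label{lem:f}
For every $v\ge0$, $f$ is the Laplace transform of a probability law on $(0,\infty)$, and
\begin{equation}\label{eq:riccati}
f'=(w+\lambda+s)f-\lambda-sf^2\ ,\qquad T=\frac{g}{1-sg} \ .
\end{equation}
At $v=0$ the mean $m$ of this law satisfies $1/C(s,a)=1+(s-a)m$.
\end{lemma}

\begin{proof}
Writing $(1+u)^s=(1+u)^{s-1}+u(1+u)^{s-1}$, and integrating by parts, we get respectively
\begin{align*}
J(w,s)&=J(w,s-1)+J(w+1,s-1)\ ,\\
\lambda J(w+1,s)&=wJ(w,s)+sJ(w+1,s-1) \ .
\end{align*}
So $0<f<1$ and $1-f=J(w+1,s-1)/J(w,s)$. Since $J(w,s)'=-\lambda J(w+1,s)$, we obtain
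$f'=-\lambda(1-f)+f\,(w+s(1-f))$, which is the first equation in (\ref{eq:riccati}). The second one is
$$
T=\frac{J(w+1,s-1)}{\lambda J(w+1,s)-sJ(w+1,s-1)} \ .
$$
As $w\to0$ this denominator tends to $\lambda J(1,s)-sJ(1,s-1)=1$. Therefore $f\to1$ and
$T\to J(1,s-1)$. At $v=0$ this gives $m=J(1,s-1)$, and by (\ref{eq:C}),
$1/C=aJ(1,s)-am=1+(s-a)m$.

It remains to show that $f\succeq0$ and that $f\to0$ as $w\to\infty$. Consider the equation
\begin{equation}\label{eq:integral}
\tilde f(v)=\int_v^\infty \exp\Big\{-\int_v^u (w+\lambda+s)\Big\}
\big(\lambda(u)+s\tilde f(u)^2\big)\,du \ .
\end{equation}
Its iterates, started from $0$, are increasing, bounded by $1$ and $\succeq0$. Their limit
$\tilde f\succeq0$ solves (\ref{eq:integral}), and hence the differential equation in
(\ref{eq:riccati}), and it vanishes as $w\to\infty$. The difference $\Delta=f-\tilde f$ is bounded and
satisfies $\Delta'=(w+\lambda+s-sf-s\tilde f)\Delta$. The coefficient tends to $+\infty$ with $v$, so
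$\Delta=0$.
\end{proof}

The lemma shows that the stationary probability of congestion is $C(s,a)$, and that $f$, $T$, $g$ and
$h$ are all $\succeq0$. Moreover $T=g+sgT\succeq g$. Since $sg<1$ for all $w>0$, the measure with
transform $sg$ has mass at most $1$, so $(1-sg)/w\succeq0$ and
\begin{equation}\label{eq:Q}
Q:=\frac{1-sg}{w}-g=(1-sg)\Big(\frac1w-T\Big)=f\,\frac{1-sg}{w}\succeq0 \ .
\end{equation}
From (\ref{eq:riccati}) we have $T'=\lambda T-f(1+sT)$. Substituting either $f=1-wT$ or
$T=g(1+sT)$, and using $1-sg=1/(1+sT)$, we get
\begin{gather}
T'=-1+(w+\lambda-s)T+swT^2=-h\,(1+sT)\ ,\label{eq:Tprime}\\
g'=-h\,(1-sg) \ .\label{eq:gprime}
\end{gather}

Next we introduce
\begin{gather*}
A=w+\lambda+s-2sf=w+\lambda-s+2swT\ ,\\
\tilde A=A+sh=w+\lambda+s-sf-s\lambda g \ .
\end{gather*}
For $v\le u$, both $\exp\{-\int_v^uA\}$ and $\exp\{-\int_v^u\tilde A\}$ are $\succeq0$. Indeed, each is
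a positive constant times $e^{-w(u-v)}$ times the exponential of a function $\succeq0$. Let
$$
K(v)=\exp\Big\{-\int_0^vA\Big\}\ ,\qquad \langle F\rangle=\int_0^\infty K F\,dv\ ,\qquad \D F=AF-F' \ .
$$
Then $\langle F\rangle\succeq0$ whenever $F\succeq0$ for every $v$, and integration of
$(KF)'=-K\,\D F$ gives
\begin{equation}\label{eq:green}
\langle\D F\rangle=F_0 \ .
\end{equation}
There are no convergence problems here or below. Since $A,\tilde A\ge\lambda-s$, the kernels decay
faster than any exponential, while for fixed $w$ all the functions that we use grow at most
exponentially in $v$. This needs a comment only for $\partial_sT$. It is bounded because, for any real
$\sigma$, $\partial_\sigma\log J(w,\sigma)$ is the mean of $\log(1+u)$ under the density proportional
to the integrand of $J$, which is positive and decreasing in the load.

By (\ref{eq:Tprime}) and by its derivatives in $v$ and in $s$,
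\begin{equation}\label{eq:table}
\begin{aligned}
\D T&=1+swT^2\ , &\qquad \D(T^2)&=2T-(w+\lambda-s)T^2\ ,\\
\D T'&=-\lambda T\ , &\qquad \D(\partial_sT)&=T-wT^2 \ .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:bound}
For every $v\ge0$, $g+h\preceq 1/w$.
\end{lemma}

\begin{proof}
The differential equation in (\ref{eq:riccati}), taken at $w$ and at $w+1$, gives
$$
\tilde Ah-h'=\lambda g\ ,\qquad \tilde Ag-g'=1-sfg \ .
$$
Also $\tilde A/w=1+sT+\lambda(1-sg)/w$. So the bounded function $P=1/w-g-h$ satisfies
$\tilde AP-P'=sT+sfg+\lambda Q$, and by (\ref{eq:Q})
\[
P(v)=\int_v^\infty\exp\Big\{-\int_v^u\tilde A\Big\}\,(sT+sfg+\lambda Q)(u)\,du\succeq0 \ . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $\varepsilon=v\lambda-(\lambda-a)$. Then $\varepsilon\ge0$ and
\begin{align}
\langle hT\rangle&\preceq\langle(\lambda-a)gT+\varepsilon T/w\rangle\ ,\label{eq:first}\\
\langle(\lambda-a)g^2\rangle&\preceq\langle f_0\,g+\varepsilon T/w\rangle \ .\label{eq:second}
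\end{align}
\end{lemma}

\begin{proof}
We have $\varepsilon=a\sum_{k\ge2}(k-1)v^k/k!\ge0$. Comparing Taylor coefficients, and using
$(2-v)e^v\le e<3$, we get respectively
\begin{equation}\label{eq:eps}
v(\lambda-a)\le2\varepsilon\ ,\qquad \lambda-2a\le\varepsilon \ .
\end{equation}

Let $G(v)=\int_0^vg$. By (\ref{eq:Tprime}) and (\ref{eq:table}),
$\D(GT')=-\lambda GT-gT'=-\lambda GT+hT$. As $G_0=0$, equation (\ref{eq:green}) gives
$\langle hT\rangle=\langle\lambda GT\rangle$. So the right side of (\ref{eq:first}) minus its left side
equals $\langle\lambda T\,\Theta\rangle$, where
$$
\Theta=(1-e^{-v})\,g+\frac{v-1+e^{-v}}{w}-G \ .
$$
Now $\Theta_0=0$, and by (\ref{eq:gprime}) and Lemma~\ref{lem:bound},
$$
\Theta'=(1-e^{-v})\Big(\frac1w-g-h+sgh\Big)\succeq0 \ .
$$
Hence $\Theta\succeq0$, which proves (\ref{eq:first}).

For (\ref{eq:second}) we first compare $g$ with $g_0$. Let $M(v)=\int_0^vh$, so that
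$0\preceq M\preceq v/w$ by Lemma~\ref{lem:bound}. Solving (\ref{eq:gprime}) we find
$1-sg_0=(1-sg)e^{-sM}$, that is
$$
g=g_0-L+sgL\ ,\qquad L=\frac{1-e^{-sM}}{s} \ .
$$
We control $L$ after multiplying it by $K$. Indeed $K=\tilde Ke^{sM}$ with
$\tilde K=\exp\{-\int_0^v\tilde A\}\succeq0$, so by expanding in powers of $M$,
$$
0\preceq KL=\tilde K\,\frac{e^{sM}-1}{s}\preceq\tilde KMe^{sM}=KM\preceq \frac{Kv}{w} \ .
$$
It follows that
\begin{equation}\label{eq:compare}
Kg\preceq K\,(g_0+v\,sg/w) \ .
\end{equation}
Let $\psi=\min(\lambda-a,a)$. By (\ref{eq:eps}), $v\psi\le2\varepsilon$ and
$\lambda-a-\psi\le\varepsilon$. Moreover $\psi g_0\preceq ag_0=f_0-h_0\preceq f_0$. We multiply
(\ref{eq:compare}) by $\psi g$ and add $K(\lambda-a-\psi)g^2$ to obtain
$$
K(\lambda-a)g^2\preceq K\Big(f_0\,g+\varepsilon\Big(g^2+\frac{2sg^2}{w}\Big)\Big) \ .
$$
Finally, by (\ref{eq:Q}) and $T\succeq g$,
$$
\frac Tw=\frac gw+\frac{sgT}{w}=gQ+g^2+\frac{sg^2}{w}+\frac{sgT}{w}\succeq g^2+\frac{2sg^2}{w} \ ,
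$$
and integration over $v$ gives (\ref{eq:second}).
\end{proof}

The staffing rule enters through the operator
$$
\Lambda=2a\,\partial_a+(a+s)\,\partial_s \ ,
$$
which equals $2a\,d/da$ along each of the curves (\ref{eq:srs}). We put $\delta=s-a>0$ and note that
$\Lambda\delta=\delta$. The next lemma contains all that we need about the free periods.

\begin{lemma}\label{lem:key}
Let $Z=(T_0+\Lambda T_0)/w$ and $X=\langle g\rangle$. Then $Z\succeq X\succeq0$ and
$$
R:=2Z-(1-f_0)X-T_0^2\succeq0 \ .
$$
\end{lemma}

\begin{proof}
The function $F=T+(2-v)T'+(a+s)\,\partial_sT$ has $F_0=wZ$. By (\ref{eq:table}) and
(\ref{eq:Tprime}),
\begin{align*}
\D F&=1+swT^2-(2-v)\lambda T+T'+(a+s)(T-wT^2)\\
&=wT+\delta wT^2+\varepsilon T \ .
\end{align*}
So (\ref{eq:green}) gives
$$
Z=\langle T+\delta T^2+\varepsilon T/w\rangle\succeq\langle g\rangle=X\succeq0 \ .
$$
Since $T_0^2=\langle\D(T^2)\rangle$, we also get
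$$
R=\big\langle(w+\lambda-s+2\delta)T^2+2\varepsilon T/w-g+f_0\,g\big\rangle \ .
$$
Here we substitute $wT^2=(1-f)T=g-(\lambda-s)gT-hT$, then $\lambda-s=(\lambda-a)-\delta$, and then
$T^2-gT=(T-g)^2+gT-g^2$. The result is
\begin{align*}
R={}&\big\langle(\lambda-a)(T-g)^2+\delta\,(T^2+gT)\big\rangle\\
&+\big\langle(\lambda-a)gT+\varepsilon T/w-hT\big\rangle\\
&+\big\langle f_0\,g+\varepsilon T/w-(\lambda-a)g^2\big\rangle \ .
\end{align*}
The first term is $\succeq0$ because $T\succeq g\succeq0$, and so are the other two by
Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
From now on $v=0$ and we drop the subscript, so that $f=f(w)$, $T=T(w)$, $b=b(z)$ and $C=C(s,a)$. For
$x,y\ge0$ consider the continuous function $H(x,y)=\E[(B_{x+y}-x)^+]\le y$ and its transform
$$
\hat H(z,w)=\int_0^\infty\!\!\int_0^\infty e^{-zx-wy}H(x,y)\,dx\,dy \ .
$$
We start by computing $\hat H$ with the usual renewal argument, as in \cite{starreveld}. Let
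$\theta=w-z\neq0$ and $\kappa=1/z-1/w$. Integrating first over the segment $x+y=t$,
\begin{equation}\label{eq:HU}
\hat H=\int_0^\infty e^{-wt}\,\frac{\E[e^{\theta B_t}-1-\theta B_t]}{\theta^2}\,dt
=\frac1{\theta^2}\Big(U-\frac1w-\frac{\theta C}{w^2}\Big) \ ,
\end{equation}
where $U=\int_0^\infty\E[e^{-zB_t-w(t-B_t)}]\,dt$. Let $U_1$ and $U_2$ be the same integral for the
process started at the beginning of a congestion period and of a free period, respectively. Then
$U_1=(1-b)/z+bU_2$ and $U_2=(1-f)/w+fU_1$, whence
$$
U_1-\frac1w=\kappa\,\frac{1-b}{1-bf}\ ,\qquad U_2-\frac1z=-\kappa\,\frac{1-f}{1-bf} \ .
$$
With probability $C$ the stationary process starts in congestion, and the residual period has
transform $\delta(1-b)/z$. With probability $1-C=C\delta m$ it starts free, and the residual period
has transform $(1-f)/(mw)$. Therefore
\begin{align*}
U&=\frac Cz+C\delta\,\frac{1-b}{z}\Big(U_2-\frac1z\Big)
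+\frac{1-C}{w}+C\delta\,\frac{1-f}{w}\Big(U_1-\frac1w\Big)\\
&=\frac1w+C\kappa-C\delta\kappa^2\,\Gamma\ ,\qquad\text{where } \Gamma=\frac{(1-b)(1-f)}{1-bf} \ .
\end{align*}
Inserting this in (\ref{eq:HU}) we obtain
\begin{equation}\label{eq:Hhat}
\frac{\hat H}{C}=\frac1{zw^2}-\frac{\delta\,\Gamma}{z^2w^2} \ ,
\end{equation}
which extends to $z=w$ by continuity.

We now apply $\Lambda$. With $q=b/(1-b)$ we have $1/\Gamma=q+1/(wT)$, and since
$\Lambda\delta=\delta$,
$$
\Lambda(\delta\,\Gamma)=\delta\,\Gamma^2\Big(\frac1\Gamma-\Lambda\frac1\Gamma\Big)
=\delta\,\Gamma^2\Big(q-\Lambda q+\frac{Z}{T^2}\Big) \ .
$$
Equation (\ref{eq:b}) reads $z=s/q-a/(1+q)$, and applying $\Lambda$ to it gives
$\Lambda q=q\,(a+s-2ab)/(s-ab^2)$. Setting $\rho=a/s$ and $r=\rho b$, we get
$$
q-\Lambda q=-\frac{r(1-b)}{1-rb}\ ,\qquad \frac{\Gamma}{zw}=\frac{b\,T}{s(1-r)(1-bf)} \ ,
$$
where the second formula again uses (\ref{eq:b}). Hence, by (\ref{eq:Hhat}),
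\begin{equation}\label{eq:derivative}
-\Lambda\frac{\hat H}{C}=\frac{\delta\,b^2}{s^2(1-r)^2(1-bf)^2}
\Big(Z-\frac{r(1-b)}{1-rb}\,T^2\Big) \ .
\end{equation}
Using $(1+r)(1-b)=(1-rb)-(1-\rho)b$ and the definition of $R$, we see that $1+r$ times the last
bracket equals
$$
(1-r)(Z-X)+(1-rf)X+rR+\frac{(1-\rho)\,rb}{1-rb}\,T^2 \ .
$$
As $1-rf=(1-bf)+(1-\rho)bf$, the right side of (\ref{eq:derivative}) is therefore
\begin{multline*}
\frac{\delta\,b^2}{s^2(1-r^2)}\bigg[\frac{Z-X}{(1-bf)^2}+\frac{X}{(1-r)(1-bf)}\\
+\frac{1}{(1-r)(1-bf)^2}\Big(rR+(1-\rho)\,bfX+\frac{(1-\rho)\,rb}{1-rb}\,T^2\Big)\bigg] \ .
\end{multline*}
Every factor in this expression is $\succeq0$. For $Z-X$, $X$ and $R$ this is Lemma~\ref{lem:key}, and
the reciprocals are geometric series in $r$, $r^2$, $rb$ and $bf$. Thus
$-\Lambda(\hat H/C)\succeq0$.

Take two loads $a_1<a_2$ on the curve (\ref{eq:srs}) and index the corresponding quantities by $1$ and
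$2$. Integrating along the curve with respect to $da/(2a)$ gives
$\hat H_1/C_1-\hat H_2/C_2\succeq0$. By the uniqueness of Laplace transforms, the continuous function
$H_1/C_1-H_2/C_2$ is non-negative. At the point $(x,t-x)$ this is the first assertion.

Congestion periods are unbounded, so the ratio (\ref{eq:ratio}) is positive for $x<t$. Its denominator
is strictly decreasing in $a$ by \cite{dauria}, and hence so is its numerator. Any function $c$ as in
the statement can be written as $c(y)=c(0)+\int_{[0,t)}(y-x)^+\,\nu(dx)$ with a non-zero, non-negative
measure $\nu$. So $\E[c(B_t)]$ is strictly decreasing too.

Finally, let $a\to\infty$ through the values for which $s$ is an integer. By \cite{halfin}, the
stationary processes $(N_\cdot-s)/\sqrt s$ converge weakly to $\xi$. The marginal law of $\xi$ has a
density, so almost surely $\xi$ spends no time at $0$, and by the continuous mapping theorem $B_t$
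converges in law to $B_t^*(\beta)$. Thus $\E[c(B_t^*(\beta))]$ is the limit of a strictly decreasing
function, which gives the last assertion.
\end{proof}

Real values of $s$ serve to connect one queue with another, and the theorem has consequences that do
not mention them. The second one below concerns the whole queue length process.

\begin{corollary}
Let $N^{(1)}$ and $N^{(2)}$ be stationary $M/M/n_k$ queues with service rate $1$ and loads
$0<a_k<n_k$, $k=1,2$. If
$$
n_1\le n_2\qquad\text{and}\qquad\frac{n_1-a_1}{\sqrt{a_1}}\le\frac{n_2-a_2}{\sqrt{a_2}} \ ,
$$
then for every $t>0$ and every continuous, non-decreasing, convex $c$ on $[0,t]$,
$$
\E[c(B_t(n_2,a_2))]\le\E[c(B_t(n_1,a_1))] \ .
$$
Moreover, for every $t\ge0$,
$$
\frac{1}{a_2}\Cov\big(N^{(2)}_0,N^{(2)}_t\big)\le\frac{1}{a_1}\Cov\big(N^{(1)}_0,N^{(1)}_t\big) \ .
$$
\end{corollary}

\begin{proof}
Let $\beta=(n_1-a_1)/\sqrt{a_1}$ and let $a$ solve $n_2=a+\beta\sqrt a$. Then $a\ge a_1$ and
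$a\ge a_2$. The monotone coupling of two $M/M/n_2$ queues shows that $B_t(n_2,a_2)$ is stochastically
smaller than $B_t(n_2,a)$, and Theorem~\ref{thm} compares the latter with $B_t(n_1,a_1)$.

For the second inequality we use a special case of the intertwining relation of \cite{chafai}. Add to
an $M/M/n$ queue one customer with the lowest preemptive priority. This customer is served only during
the free periods of the original queue, so
$$
\E[N_t\mid N_0=k+1]-\E[N_t\mid N_0=k]=\E\big[e^{-(t-B_t)}\mid N_0=k\big] \ .
$$
By the backward equation, reversibility and summation by parts, $\frac{d}{dt}\E[N_0N_t]$ is $-a$ times
the average of this increment under the stationary law of $k$. The covariance vanishes as
$t\to\infty$, and therefore
$$
\frac1a\Cov(N_0,N_t)=\int_t^\infty e^{-u}\,\E\big[e^{B_u}\big]\,du \ .
$$
It remains to apply the first inequality with $c(x)=e^x$.
\end{proof}

The proof also gives a meaning to the random variables $Y_a$ of \cite{dauria}, whose interpretation
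was left open there. Their tail is $\Pr\{Y_a>y\}=y^{\sqrt a}\exp\{-a(y^{1/\sqrt a}-1)\}$ for $y>1$.
Consider a population started by one individual, in which each member gives birth at rate $s$ and, at
time $v$, dies at rate $ae^v$. By conditioning on the first event, the Laplace transform of the sum of
all the lifetimes solves (\ref{eq:integral}). By the uniqueness argument in Lemma~\ref{lem:f}, this
sum has the law of a free period. This is a counterpart of the link between busy periods and branching
processes that goes back to \cite{kendall}. Under (\ref{eq:srs}), the mean size of the population at
time $v$ is
$$
e^{sv-a(e^v-1)}=y^\beta\Pr\{Y_a>y\}\ ,\qquad y=e^{v\sqrt a} \ ,
$$
which is also the value of our kernel $K(v)$ at $w=0$.

We close by showing that the convexity of $c$ cannot be dropped from Theorem~\ref{thm}, even for
integer numbers of servers. If $\bar F$ is the tail of a free period, the probability of a window
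without any congestion is
$$
\Pr\{B_t=0\}=\beta\sqrt a\;C(n,a)\int_t^\infty\bar F(u)\,du \ .
$$
Let $\beta\to0$ with $n$ fixed, so that $a\to n$ and $C(n,a)\to1$. The transform $T$ of $\bar F$ tends
to $1/(w+1)$ for $n=1$, and to $(w+3)/((w+1)(w+4))$ for $n=2$. Hence $\Pr\{B_t=0\}/\beta$ tends
respectively to
$$
e^{-t}\qquad\text{and}\qquad\sqrt2\,\Big(\frac23\,e^{-t}+\frac1{12}\,e^{-4t}\Big) \ .
$$
At $t=1$ the second value is less than $0.95$ times the first. So for all small $\beta$ the system
with two servers is more likely than the system with one server to meet some congestion in $[0,1]$,
although it has the smaller expected cost for every $c$ in Theorem~\ref{thm}. The two congestion times
are not comparable in the usual stochastic order.

\end{document}
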